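# Joint route and speed planning for travel time and energy consumption on level networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vehicle that starts and ends at rest and chooses both its route and its speed, so as to minimize a weighted sum of travel time and energy. Each arc of the road network has a constant speed limit. We prove that, on level networks, this non-convex problem reduces exactly to polynomially many speed planning problems on assigned paths. The reduction holds for every continuous consumption map that is convex in the acceleration, nonnegative at constant speed and nondegenerate, given access to certain one-dimensional integrals of the vehicle data. We then consider the model with drag, rolling resistance, force and power limits, and regenerative braking. For a fixed vehicle that can accelerate at all permitted speeds, we compute a feasible solution within $\varepsilon$ of the global optimum in time polynomial in the size of the level network and in $\log(1/\varepsilon)$. The same task becomes NP-hard if a single arc has a slope, however gentle.

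## 1 Introduction

The route of a vehicle and its speed cannot be optimized separately. A short street with a low speed limit forces the vehicle to shed kinetic energy well before it, and to buy that energy back afterwards. Hence, the cost of a street depends on the rest of the route. Ardizzoni, Consolini, Laurini and Locatelli [1] minimize time and energy along an assigned path. They name two directions for further work: richer vehicle models, and the simultaneous choice of the route. We address both for level networks.

The network is a connected directed graph with $n$ nodes and $m$ arcs. Arc $e$ has a length $\ell_e>0$ and a maximum squared speed $u_e\in(0,W]$, called its *limit*. A *route* is a walk from an origin $x_{\rm o}$ to a destination $x_{\rm d}\ne x_{\rm o}$, and we assume that one exists. The unknowns are a route $\pi$, of length $L$, and a Lipschitz squared speed profile $w:[0,L]\to[0,W]$:

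$$\min_{\pi,w}\ J(w)=\int_0^L\Big(\frac1{\sqrt{w}}+\phi(w,w')\Big)\,ds \tag{1}$$

such that

$$w(s)\le u_e\quad\text{when $s$ lies on arc $e$, endpoints included,}\tag{2}$$

$$-B(w)\le w'\le A(w)\quad\text{almost everywhere,}\tag{3}$$

$$w(0)=w(L)=0.\tag{4}$$

We denote the optimal value by $J^*$. The functions $A$ and $B$ describe the available traction and braking, and are continuous and positive on $[0,W]$. The function $\phi(y,a)$ is the weighted consumption per unit length. It is continuous on $\{0\le y\le W,\ -B(y)\le a\le A(y)\}$, convex in $a$, and satisfies $\phi(y,0)\ge0$. It may be negative during braking. We assume neither convexity nor monotonicity in $y$.

Our main example is the continuous form of the model of [1]:

$$
\begin{gathered}
F=Mw'+R(w)+G\sin\alpha,\qquad R(y)=R_0+\Gamma y,\\
|F|\le F_{\max},\qquad F\sqrt w\le P_{\max},\qquad \phi=\lambda\max\{\eta F,F\}.
\end{gathered}\tag{5}
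$$

Here, $F$ is the traction or braking force, $R_0>0$ the rolling resistance, $\Gamma\ge0$ the drag coefficient, and $G>0$ the weight. The constant $M>0$ is proportional to the mass. The parameter $\lambda\ge 0$ is the price of energy, and $\eta\in[0,1]$ is the regenerated fraction. The slope $\alpha$ is zero except in Section 3.4. We call (5) a *standard vehicle* if

$$\min\{F_{\max},P_{\max}/\sqrt W\}>R(W),\tag{6}$$

that is, if it can accelerate at every permitted speed. Because of the power limit, the problem is non-convex even when the route is fixed.

### 1.1 Literature review

#### 1.1.1 Speed planning on an assigned path

If only time matters, the optimal profile is the greatest element of a lattice [2]. This description is lost when energy enters the objective. Convex relaxations for that case, with conditions for their exactness, appear in [1, 3, 4]. The sequence traction, cruising, coasting, braking, and the relation between cruising speed and braking speed, are classical in train control [5, 6]. We rederive them in Section 3.3 in the form that we need.

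#### 1.1.2 Route choice

Works such as [7, 8] choose a route together with a speed for each arc. They let the speed jump at the nodes, which removes the coupling studied here.

The closest works are [9, 10], on the Bounded Acceleration Shortest Path Problem. This is a minimum-time problem whose acceleration bounds may depend on the arc, and it is shown there to be NP-hard. Reference [9] gives an approximation algorithm that discretizes the speeds at the nodes, so that its cost grows with $1/\varepsilon$. Reference [10] gives exact algorithms on an extended graph, whose size is exponential in the number of arcs needed to accelerate and brake. Neither work accounts for energy.

### 1.2 Statement of contribution

1. On level networks, under a nondegeneracy condition, Problem (1)–(4) reduces exactly to $O(m^5)$ problems on assigned paths. The reduction only evaluates and inverts certain one-dimensional integrals of the vehicle data (Theorem 3.7).
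2. For a fixed standard vehicle on a level network, a feasible solution of cost at most $J^*+\varepsilon$ can be computed in time polynomial in the input length and in $\log(1/\varepsilon)$ (Theorem 3.10). The power limit is not relaxed, and the road is not discretized.
3. For every fixed standard vehicle, the same task is NP-hard if one arc has an arbitrarily gentle positive slope (Theorem 3.11).

With energy in the objective, the optimal profile is not determined by the extreme accelerations. Its shape depends on a continuous multiplier, which in turn depends on the unknown route. For a general consumption map, the vehicle may even slow down where no constraint requires it. The main step is to show that all values of the multiplier together produce only polynomially many shortest path trees.

#### 1.2.1 Paper organization

Section 2 introduces a relaxation and proves that it is exact. Section 3 contains the main results, and Section 4 the conclusions. Appendix A deals with finite precision.

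## 2 Exact relaxation of Problem (1)–(4)

We set
$$\Lambda(y,a)=y^{-1/2}+\phi(y,a),\qquad c(y)=\Lambda(y,0)\ge W^{-1/2}.$$
Thus, $c(y)$ is the cost per unit length of cruising at squared speed $y$.

**Proposition 2.1.** *If $w$ satisfies (3) and $w(s_1)=w(s_2)$, with $s_1<s_2$, then*
$$\int_{s_1}^{s_2}\Lambda(w,w')\,ds\ \ge\ \int_{s_1}^{s_2}c(w)\,ds .$$

**Proof.** Let $k(y)$ be the right derivative of $\phi(y,\cdot)$ at $0$. It is a bounded Borel function. By convexity, $\Lambda(w,w')\ge c(w)+k(w)w'$. The integral of the last term is $\int_{w(s_1)}^{w(s_2)}k(y)\,dy=0$. ∎

A *road* is any finite sequence of segments, each with a length and a limit. The next result shows that deleting segments always pays, even if the vehicle was using them to change speed.

**Proposition 2.2.** *Let $w$ satisfy (2)–(4) on a road of length $L$. Delete some segments, of total length $\Delta<L$. Then, the remaining road has a feasible profile of cost at most $J(w)-\Delta/\sqrt W$.*

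**Proof.** By induction, it is enough to delete one segment $[s_0,s_0+\Delta]$. Let $f(s)=w(s+\Delta)-w(s)$. By (4), $f(0)\ge0\ge f(L-\Delta)$. If $f(s_0)\ge0$, let $t$ be the first zero of $f$ in $[s_0,L-\Delta]$. Otherwise, let $t$ be its last zero in $[0,s_0]$. Define
$$\tilde w(s)=w(s)\ \text{ for } s\le t,\qquad \tilde w(s)=w(s+\Delta)\ \text{ for } s\ge t .$$
This profile is continuous and satisfies (3) and (4). The sign of $f$ between $s_0$ and $t$ gives $\tilde w(s)\le w(s)$ for $s\le s_0$, and $\tilde w(s)\le w(s+\Delta)$ for $s\ge s_0$. Hence, (2) holds. The cost has decreased by the cost of $w$ on $[t,t+\Delta]$, which is at least $\Delta/\sqrt W$ by Proposition 2.1. ∎

Now, relax Problem (1)–(4) by allowing the vehicle to insert, at any node, a *fictitious segment* with arbitrary length and limit $W$. By Proposition 2.2, a relaxed solution with fictitious segments of total length $\Delta$ satisfies

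$$J(w)\ \ge\ J^*+\Delta/\sqrt W. \tag{7}$$

In particular, the relaxation is exact.

**Remark 2.3.** An optimal solution exists, and its route is a simple path. Indeed, deleting a cycle lowers the cost, so only finitely many routes matter. On each of them, a profile of finite cost exists, and the feasible profiles form a compact set for uniform convergence. Moreover, $J$ is lower semicontinuous, by Fatou's lemma and the convexity of $\phi$ in $a$ (Tonelli's theorem, see [11]).

## 3 Main results

This section answers the following:

**Question 3.1.** *Can we list polynomially many paths, before knowing the optimal speed, so that some optimal route is a concatenation of them?*

### 3.1 Structure of optimal profiles

Fix an optimal route. A *contact* of a profile is an end of the route, or an intermediate node at which $w$ equals the smaller of the limits of the two adjacent arcs. The part of the solution between two consecutive contacts is a *piece*. At a contact, the pair (node, squared speed) is one of
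$$(x_{\rm o},0),\qquad (x_{\rm d},0),\qquad (x,u_e)\ \text{ with $x$ an endpoint of an arc $e$.}$$
We call these pairs *anchors*. There are at most $2m+2$ of them. When we discuss a single piece, we parameterize it by $[0,L]$ and write $p=w(0)$ and $q=w(L)$.

**Remark 3.2.** For each piece, there is $\delta>0$ such that $w\circ\psi$ satisfies (2) for every map $\psi:[0,L]\to[0,L]$ with $|\psi(s)-s|\le\delta$. Indeed, let $s$ lie on arc $e$. Then, $\psi(s)$ either lies on $e$ or is close to an endpoint of $e$ that is interior to the piece. At such an endpoint, $w<u_e$.

**Proposition 3.3.** *There is an optimal profile such that, on each piece, for some $0\le t_0\le t_1\le L$:*

- *$w$ is strictly monotone on $[0,t_0]$ and on $[t_1,L]$;*
- *$w$ equals a constant $Y$ on $[t_0,t_1]$, and $c(w)\ge c(Y)$ on $[0,L]$.*

**Proof.** Take an optimal profile $w$ with the largest number of contacts. Consider a piece, and let $Y$ minimize $c$ over $w([0,L])$. Consider the triples $(\tilde w,t_0,t_1)$ such that $\tilde w$ is optimal, agrees with $w$ outside $(0,L)$, satisfies $c(\tilde w)\ge c(Y)$ on $[0,L]$, and equals $Y$ on $[t_0,t_1]\subseteq[0,L]$. They form a nonempty compact set. Choose one that maximizes $t_1-t_0$. The profile $\tilde w$ has all the contacts of $w$, and hence no others.

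Suppose that $\tilde w$ is not injective on $[0,t_0]$. Then, it has a local extremum at some $s\in(0,t_0)$. For every small $\delta>0$, the intermediate value theorem gives $t\in[s-\delta,s]$ with $\tilde w(t)=\tilde w(t+\delta)$. Cut $[t,t+\delta]$ out of the profile, and lengthen the constant part by $\delta$. The result is feasible by Remark 3.2. By Proposition 2.1, we removed a cost of at least $c(Y)\delta$, and we added exactly $c(Y)\delta$. This contradicts the maximality of $t_1-t_0$.

The same argument applies to $[t_1,L]$. We conclude by treating the pieces one at a time. ∎

From now on, $w$ is such a profile. To describe its monotone parts, we introduce a *price* $H$ per unit length and the function

$$a\ \longmapsto\ \frac{\Lambda(y,a)-H}{|a|}. \tag{8}$$

If $c(y)>H$, this function tends to $+\infty$ as $a\to0$. Hence, it has a minimizer $a_+$ on $(0,A(y)]$ and a minimizer $a_-$ on $[-B(y),0)$. In case of ties, we take the one of largest modulus.

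We call the vehicle *nondegenerate* if two conditions hold:

- $c$ takes each value finitely many times;
- for each $H$, both minimizers are unique for almost every $y$ with $c(y)>H$.

The second condition holds, for instance, if $\phi$ is strictly convex in $a$.

Set $\sigma_\pm(y,H)=1/|a_\pm|$ if $c(y)>H$, and $\sigma_\pm(y,H)=\infty$ otherwise. For $H=-\infty$, set $\sigma_+=1/A(y)$ and $\sigma_-=1/B(y)$. In the variable $\sigma=1/|a|$, function (8) reads $\sigma\Lambda(y,\pm1/\sigma)-H\sigma$. Therefore, *$\sigma_\pm(y,H)$ is nondecreasing in $H$.* We define

$$D_\pm(y_1,y_2;H)=\int_{y_1}^{y_2}\sigma_\pm(y,H)\,dy,\qquad y_1\le y_2. \tag{9}$$

The next result is a du Bois-Reymond condition. We prove it by the reparameterization method used, for instance, in [12].

**Proposition 3.4.** *Let the vehicle be nondegenerate. Each piece has a price $H\in[-\infty,c(Y)]$, with $H=c(Y)$ if $t_0<t_1$, with the following property. On each strictly monotone part, the distance travelled between two levels $y_1\le y_2$ is $D_+(y_1,y_2;H)$ if $w$ increases, and $D_-(y_1,y_2;H)$ if $w$ decreases.*

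**Proof.** Let $\rho_0=\max\{w'/A(w),-w'/B(w)\}\in[0,1]$. If $\rho_0=1$ almost everywhere, take $H=-\infty$.

Otherwise, consider the measurable functions $\rho$ with $\max\{\rho_0,1/2\}\le\rho\le2$. Stretching each length element by the factor $\rho(s)$ gives a profile that satisfies (3). Its length is $\int\rho$, and its cost is
$$I(\rho)=\int_0^L\rho\,\Lambda(w,w'/\rho)\,ds,$$
which is convex in $\rho$. If $\int\rho=L$, then $1+\tau(\rho-1)$ gives a feasible profile for small $\tau>0$, by Remark 3.2. By optimality and convexity, $I(\rho)\ge I(1)$.

The finite convex function $l\mapsto\inf\{I(\rho):\int\rho=l\}$ has $L$ in the interior of its domain. Let $H$ be a subgradient at $L$. Then, $\rho\equiv1$ minimizes $I(\rho)-H\int\rho$. Thus, for almost every $s$, the value $\rho=1$ minimizes
$$\rho\,\big(\Lambda(w(s),w'(s)/\rho)-H\big)$$
on $[\max\{\rho_0(s),1/2\},2]$. By convexity, it minimizes this expression over all positive $\rho\ge\rho_0(s)$. There are three consequences, each valid almost everywhere:

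- letting $\rho\to\infty$ gives $c(w)\ge H$, which extends to the whole piece by continuity;
- where $w'=0$, we have $c(w)=H$;
- where $w'\neq0$, the slope $w'$ minimizes (8) among the slopes of its own sign.

On a strictly monotone part, $c(w)=H$ holds at finitely many points only, so $w'\ne0$ almost everywhere. In particular, null sets of levels have null preimages there. By nondegeneracy, $\sigma_\pm(w,H)\,|w'|=1$ almost everywhere on that part. Integration gives the claim. ∎

### 3.2 Candidate paths

Fix an anchor $(x,p)$, a price $H$, and a number $\bar u$ among the limits of the network. We give each arc $f$ a *window*, that is, a set of positions $s\ge0$ at which it may be entered. There are two types.

- **Rising type.** Arcs with $u_f<p$ are closed. Among the others, those with $u_f\ge\bar u$ are always open. The remaining ones require $s+\ell_f\le D_+(p,u_f;H)$.
- **Falling type.** Arcs with $u_f<\bar u$ are closed. The others require $s\ge r_f(H)$, where $r_f(H)=D_-(\min\{u_f,p\},p;H)$.

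To see their meaning, consider a piece that starts at $(x,p)$ and has price $H$. Let $\bar u$ be the smallest limit that is at least $Y$. Use the rising type if $Y\ge p$, and the falling type otherwise. By Propositions 3.3 and 3.4, for every arc $f$ of the network and every $s\ge0$ with $s+\ell_f\le t_1$,

$$f\text{ may be entered at }s\iff w\le u_f\ \text{ on }[s,s+\ell_f]. \tag{10}$$

Let $d_H(v)$ be the earliest position at which node $v$ can be reached from $x$, starting at position $0$ and respecting the windows, *when waiting at nodes is allowed*. Waiting corresponds to a fictitious segment. Since it is allowed, Dijkstra's algorithm computes $d_H$ [13]. Define
$$E_H=\{f=(v,v'):\ d_H(v)<\infty\text{ and $f$ may be entered at }d_H(v)\}.$$

We access the vehicle through *queries* of two kinds. The first returns the value of (9). The second, given $y_1,y_2$ and $t\in\mathbb R\cup\{\infty\}$, returns $\inf\{H:D_\pm\ge t\}$ and $\inf\{H:D_\pm>t\}$. Neither involves the network.

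**Proposition 3.5.** *For a fixed anchor, limit $\bar u$ and type, the set $E_H$ is monotone in $H$ with respect to inclusion. Hence, it takes at most $m+1$ values. These values, and the corresponding intervals of $H$, can be found with polynomially many arithmetic operations and queries.*

**Proof.** Let $H<H'$. For the rising type, the windows are initial intervals that grow with the price. Thus, $d_{H'}\le d_H$ and $E_H\subseteq E_{H'}$.

For the falling type, we show that $E_{H'}\subseteq E_H$. Let $f=(v,v')\notin E_H$. If $f$ is closed, or $d_H(v)=\infty$, or $r_f(H')=\infty$, then clearly $f\notin E_{H'}$. Otherwise, $d_H(v)<r_f(H)<\infty$. Take a schedule that reaches $v$ at $d_H(v)$. Each of its arcs $g$ has $r_g(H)<r_f(H)$. Hence, the interval of integration that defines $r_g$ is contained in the one that defines $r_f$. Since $\sigma_-$ is nondecreasing in the price,
$$r_g(H')-r_g(H)\ \le\ r_f(H')-r_f(H)=:\Delta .$$
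The same schedule, delayed by $\Delta$, is therefore valid for $H'$. It follows that $d_{H'}(v)\le d_H(v)+\Delta<r_f(H')$, so that $f\notin E_{H'}$.

To locate the price at which an arc $f$ enters or leaves $E_H$, we use Megiddo's parametric search [14]. Every label in Dijkstra's algorithm is a constant, or a constant plus some $r_g(H)$. We first test which of the $r_g(H)$ are infinite. Then, every comparison, including the final test $f\in E_H$, is between constants or between one integral (9) and a constant. Its outcome changes at no more than two prices, which a query provides.

We simulate the algorithm for all $H$ in an open interval, initially $\mathbb R$. Whenever such a price falls inside the interval, we decide whether $f\in E_H$ at that price by an ordinary run. We then keep the subinterval whose closure must contain the switching price. At the end, membership of $f$ is constant on the interval, so the switching price, if any, is an endpoint.

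We do this for every arc. Finally, we compute $E_H$ at $-\infty$, at all the finite endpoints found, and at one price in each interval that they delimit. ∎

For each value of $E_H$, fix a shortest path tree rooted at $x$ in the graph with arc set $E_H$. The tree is computed from the lengths $\ell_f$ alone, without windows.

**Proposition 3.6.** *Consider a piece, with the windows that give (10). Let $\pi_1$ be an initial subpath of the piece that ends at a node $v$, at a position not exceeding $t_1$. Then, the tree path from $x$ to $v$ exists and has the same length as $\pi_1$. Moreover, $w$ remains feasible when this path replaces $\pi_1$.*

**Proof.** By (10), $\pi_1$ respects the windows. Suppose that it visits a node $v'$ at a position $s'>d_H(v')$. Replace its part up to $v'$ by an earliest schedule, followed by a wait until $s'$, and turn all waits into fictitious segments. By (10), the unchanged profile $w$ is feasible for the relaxed problem. Its cost is $J^*$ and the fictitious length is positive, which contradicts (7).

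Thus, $\pi_1$ visits each of its nodes $v'$ at position $d_H(v')$. In particular, it lies in $E_H$ and has length $d_H(v)$.

Every arc $f=(v_1,v_2)\in E_H$ satisfies $d_H(v_2)\le d_H(v_1)+\ell_f$. The tree path to $v$ is no longer than $\pi_1$, so all these inequalities are equalities along it. Hence, it has length $d_H(v)$ and enters each of its arcs $(v_1,v_2)$ at position $d_H(v_1)$. This position lies in the window, by the definition of $E_H$. We conclude by (10). ∎

The same construction applies backwards from the last anchor $(x',q)$ of a piece. We reverse the arcs, measure positions from $L$, replace $p$ by $q$, and exchange $D_+$ with $D_-$. Proposition 3.6 then holds for final subpaths contained in $[t_1,L]$.

A *candidate* from $(x,p)$ to $(x',q)$ is a walk $\pi_1e\pi_2$ of the following form. The arc $e$ is arbitrary, $\pi_1$ is a forward tree path from $x$ to the tail of $e$, and $\pi_2$ is a backward tree path from the head of $e$ to $x'$. The two trees use the same $\bar u$ and the same $H$, and each may be of either type.

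**Theorem 3.7.** *For a nondegenerate vehicle on a level network, an optimal solution of Problem (1)–(4) can be computed by solving $O(m^5)$ speed planning problems on assigned paths, each with fewer than $2n$ arcs and prescribed end speeds. The remaining work consists of polynomially many arithmetic operations and queries.*

**Proof.** There are $O(m^2)$ pairs of anchors, at most $m$ values of $\bar u$, four pairs of types, and $m$ arcs $e$. Both arc sets are monotone in $H$, so the pair of trees takes at most $2m+1$ values. Thus, there are $O(m^5)$ candidates, and Proposition 3.5 lists them.

Build an auxiliary graph whose nodes are the anchors and whose arcs are the candidates. The weight of a candidate is the minimum of (1) along it, subject to (2), (3) and the end values $p$ and $q$. Infeasible candidates are discarded. By concatenation, every walk from $(x_{\rm o},0)$ to $(x_{\rm d},0)$ in this graph gives a feasible solution whose cost equals its weight.

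Conversely, take the optimal solution of Proposition 3.3. It has fewer than $n$ pieces. In each piece, choose an arc $e$ that contains $t_1$. By Proposition 3.6, we can replace the subpaths before and after $e$ by tree paths, without changing $w$. Each piece then follows a candidate. Hence, the auxiliary graph contains a walk with at most $n$ arcs and weight $J^*$. The Bellman–Ford algorithm finds such a walk. ∎

### 3.3 The standard vehicle

For model (5), the maximum traction, coasting and maximum braking rates are
$$A(y)=\frac{\min\{F_{\max},P_{\max}/\sqrt y\}-R(y)}M,\qquad C(y)=\frac{R(y)}M,\qquad B(y)=\frac{F_{\max}+R(y)}M.$$
We have $c(y)=y^{-1/2}+\lambda R(y)$, and we set $b(y)=y^{-1/2}+\lambda\eta R(y)$.

If $\lambda\Gamma>0$, then $c$ is minimal at $W^*=(2\lambda\Gamma)^{-2/3}$. By Proposition 2.1, replacing $w$ by $\min\{w,W^*\}$ does not increase the cost. So, we may truncate $W$ and all limits at $W^*$. In all cases, $b$ and $c$ are then strictly decreasing on $(0,W]$.

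Function (8) equals
$$\frac{c(y)-H}{|a|}+\lambda M\operatorname{sgn}a\quad\text{for }a\ge-C(y),\qquad \frac{b(y)-H}{|a|}-\lambda\eta M\quad\text{for }a\le-C(y).$$
Hence, when $c(y)>H$,

$$a_+=A(y),\qquad a_-=\begin{cases}-B(y)&\text{if }b(y)>H,\\ -C(y)&\text{if }b(y)<H.\end{cases} \tag{11}$$

In particular, the vehicle is nondegenerate.

Given $p$ and $q$, the *template* $(Y,U,z)$ is the profile that uses full traction from $p$ to $Y$, cruises for a length $z$, coasts down to $U$, and brakes fully down to $q$. Here, $Y\ge p$, $q\le U\le Y$ and $z\ge0$. Its length and cost are

$$\mathcal L=\int_p^Y\frac{dy}A+z+\int_U^Y\frac{dy}C+\int_q^U\frac{dy}B, \tag{12}$$

$$\mathcal J=\int_p^Y\frac{c}{A}\,dy+c(Y)z+\int_U^Y\frac bC\,dy+\int_q^U\frac bB\,dy+\lambda M(Y-p)-\lambda\eta M(Y-q). \tag{13}$$

Define $\Theta(Y)\le Y$ by $b(\Theta(Y))=c(Y)$, with $\Theta(0)=0$, and let $U^*(Y)=\max\{q,\Theta(Y)\}$. Let $Y_0=\max\{p,q\}$. For $u\in[Y_0,W]$, let $\mathcal C(p,q,u)$ be the curve of templates formed by three consecutive parts:

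1. $Y=Y_0$ and $z=0$, while $U$ decreases from $Y_0$ to $U^*(Y_0)$;
2. $U=U^*(Y)$ and $z=0$, while $Y$ increases from $Y_0$ to $u$;
3. $Y=u$ and $U=U^*(u)$, while $z$ increases from $0$ to $\infty$.

**Proposition 3.8.** *The length $\mathcal L$ increases strictly along $\mathcal C(p,q,u)$. Moreover, $(Y,U,z)$ is a Lipschitz function of $\mathcal L$, with a constant that depends only on the vehicle.*

**Proof.** On the first part, $-d\mathcal L/dU=1/C(U)-1/B(U)$ is bounded below by a positive constant. On the third part, $d\mathcal L/dz=1$. For the second part, note that, for $0<Y<W$,
$$0\le\Theta'(Y)=\Big(\frac\Theta Y\Big)^{3/2}\frac{1-2\lambda\Gamma Y^{3/2}}{1-2\lambda\eta\Gamma\,\Theta^{3/2}}\le\frac\Theta Y\le\frac{C(\Theta)}{C(Y)}\le1 .$$
Thus, $0\le dU/dY\le C(U)/C(Y)$ almost everywhere. By (12), $d\mathcal L/dY\ge1/A(Y)\ge1/A(0)$. ∎

**Proposition 3.9.** *Each piece has an arc $e$ that contains $[t_0,t_1]$ and is such that the profile of the piece is a template on $\mathcal C(p,q,u_e)$.*

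**Proof.** Since $c$ is strictly decreasing, $Y$ is the maximum of $w$ on the piece. By Proposition 3.4 and (11), the profile is a template with $U\ge U^*(Y)$, and equality holds if $z>0$.

Suppose that $Y>p$ and $U>U^*(Y)$. Then, $z=0$, $U>q$ and $b(U)<c(Y)$. Cut out the part of the profile above the level $Y-\delta$, and let $\Delta$ be its length. By Proposition 2.1, this saves at least $c(Y)\Delta$. Restore the length by coasting, instead of braking, at the highest remaining braking levels. By (12) and (13), this costs $(b(U)+o(1))\Delta$ as $\delta\to0$. For small $\delta$, the new profile is cheaper, and it is feasible by Remark 3.2. This is a contradiction.

If $z=0$, the template therefore lies on the first two parts of $\mathcal C(p,q,u_e)$, for any arc $e$ of the piece that contains $t_0$.

Now, let $z>0$. Suppose that a portion of the cruise lies on an arc with limit larger than $Y$. Replace a short stretch of it by full traction followed by coasting back to $Y$. On this stretch $F\ge0$, so the new cost is $\int c(w)\,ds$. This is less than the cost of cruising at $Y$, a contradiction. Hence, the whole cruise takes place on arcs with limit $Y$. A node in its interior would be a contact. So, the cruise lies on a single arc $e$ with $u_e=Y$, and the template lies on the third part of the curve. ∎

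Thus, for a standard vehicle, no general solver is needed for the assigned paths. For each candidate $\pi_1e\pi_2$, we solve one monotone scalar equation to find the template on $\mathcal C(p,q,u_e)$ with the right length. We keep the candidate if this template exists and satisfies (2). Appendix A shows that this procedure tolerates rounding, which gives the following result.

**Theorem 3.10.** *Fix a standard vehicle with rational parameters, including $\lambda$ and $W$. Given a level network with rational data and $\varepsilon\in(0,1)$, one can compute a route and a profile that satisfy (2)–(4) exactly and have cost at most $J^*+\varepsilon$. The number of bit operations is polynomial in the input length and in $\log(1/\varepsilon)$. The profile is returned as a list of at most $n$ rescaled templates.*

### 3.4 A single slope

On a slope, the place where the vehicle changes speed matters, and Proposition 2.2 fails: a longer run-up may pay. The following reduction has the same pattern as the one in [9], a chain of binary choices followed by a final arc. Here, that arc differs from the others only by an arbitrarily small grade.

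**Theorem 3.11.** *Fix a standard vehicle with rational parameters, and a rational value of $\sin\alpha$ with $0<G\sin\alpha<F_{\max}-R_0$. Consider acyclic networks in which all arcs have the same limit, one arc has slope $\alpha$, and all other arcs are level. For $\varepsilon$ given in binary, it is NP-hard to compute $J^*$ within $\varepsilon$, or to find a route whose optimal cost is at most $J^*+\varepsilon$.*

**Proof.** Let $\theta=G\sin\alpha/(F_{\max}-R_0)\in(0,1)$ and $B_0=(F_{\max}+R_0)/(F_{\max}-R_0)>1$. Take an instance of Subset Sum, with positive integers $a_1,\dots,a_k$ and target $S$. Let $\beta=\theta^2/(k+S)$. Build a chain of $k$ pairs of parallel level arcs, where pair $i$ has lengths $\beta$ and $\beta(1+a_i)$. Append an uphill arc of length $\ell=1+1/(1-\theta)$. All limits equal $1$. The level part of a route has length $X=\theta^2$ exactly when the selected numbers sum to $S$. Otherwise, $|X-\theta^2|\ge\beta$.

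We first consider an ideal minimum-time problem, with $-B_0\le w'\le1$ on level arcs and $-B_0-\theta\le w'\le1-\theta$ on the last arc. The fastest profile accelerates to $w=1$, cruises, and brakes on the last arc. For $X\le1$, its travel time is
$$2\sqrt X+\frac{2(1-\sqrt X)}{1-\theta}+\ell-\frac{1-X}{1-\theta}+\frac1{B_0+\theta}=T_0+\frac{(\sqrt X-\theta)^2}{1-\theta},$$
where $T_0=\ell+1+\theta+1/(B_0+\theta)$. For $X\ge1$, the time increases with $X$. Hence, a route that solves the instance takes time $T_0$. Every other route takes time at least $T_0+\gamma$, where $\gamma=\min\{\beta^2/4,\,1-\theta\}$.

Now, let $A_0=(F_{\max}-R_0)/M$. Multiply all limits by a small $\kappa$, and all lengths by $\kappa/A_0$. Write the profiles of the actual vehicle as $\kappa\,w(A_0s/\kappa)$. For small $\kappa$, the power limit is inactive, and the force limits give the ideal bounds on $w'$ up to a drag term $O(\kappa)$. The ideal bounds are nonzero constants. So, multiplication by $1-O(\kappa)$ turns a feasible profile of either problem into a feasible profile of the other.

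Travel times are multiplied by $\sqrt\kappa/A_0$, whereas the energy term has modulus at most $\lambda F_{\max}\kappa(X+\ell)/A_0$. Thus, on every route, the optimal cost times $A_0/\sqrt\kappa$ equals the ideal time up to $O(\sqrt\kappa\,(1+X))$. A value $\kappa=4^{-j}$, with $j$ polynomial in the input length, makes this error smaller than $\gamma/8$. An answer with accuracy $\varepsilon=\gamma\sqrt\kappa/(8A_0)$ then decides the Subset Sum instance. ∎

## 4 Conclusions and future developments

For rest-to-rest trips on level networks, choosing the route is no harder, up to a polynomial factor and the queries of Section 3.2, than planning the speed on an assigned path. For a fixed standard vehicle, this gives global optimization in time polynomial in the network size and in the number of correct digits. Unless P = NP, this guarantee does not extend to networks with even one sloped arc.

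Theorem 3.11 uses exponentially small lengths and tolerances, so it leaves room for approximation schemes on hilly networks. We have not tried to optimize the exponent in Theorem 3.7, and we report no numerical experiments. Trips that start at a positive speed are not covered, because Proposition 2.2 relies on (4).

## Appendix A. Proof of Theorem 3.10

Let $N$ be the input length. The symbol $K$ denotes quantities bounded by $2^{\operatorname{poly}(N)}$, where the polynomial depends only on the vehicle. Its value may change from line to line. In particular, $K$ bounds $J^*$, all arc lengths, and the reciprocals of all lengths and limits. We use a tolerance $\delta=\varepsilon^22^{-\operatorname{poly}(N)}$, small enough that all the errors $K\sqrt\delta$ below are smaller than $\varepsilon/2$.

**Evaluation.** After truncation, all limits are rational or equal to the fixed algebraic number $W^*$. The substitution $y=v^2$ turns the integrals in (12) and (13) into integrals of fixed, bounded, piecewise rational functions. They can be evaluated to any polynomial number of digits in polynomial time. By bisection and Proposition 3.8, the same holds for the point of $\mathcal C(p,q,u)$ with a given length, and for the values of a template.

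A template is the minimum of the constant $Y$, the traction curve from its left end, and the braking and coasting curve from its right end. The rates $A$, $B$ and $C$ are bounded above and bounded away from zero. Hence, the values of a template are Lipschitz in the position and in $(Y,U,z)$. By (13), perturbing a point of $\mathcal C(p,q,u)$ by $K\delta$ changes its cost by at most $K\sqrt\delta$. Here we keep $z=0$ unless $Y=u$.

**Repair.** Let $w$ have values in $[0,W]$, satisfy (4), and have travel time at most $K$. Suppose that it violates (2) and (3) by at most $\rho$. Then, for a suitable $\vartheta=1-K\rho$, the profile $\vartheta w$ is feasible. This follows from $u_e\ge1/K$ and from
$$A(\vartheta y)\ge A(y)\ge A(W)>0,\qquad B(\vartheta y)=\vartheta B(y)+(1-\vartheta)B(0).$$
The time is multiplied by $\vartheta^{-1/2}$, and the force changes by $O(1-\vartheta)$. Thus, the cost changes by at most $K\rho$.

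**Trees.** By Proposition 3.9, a piece follows the traction curve before its arc $e$, and a coasting and braking curve after it. So, we only need windows of the form $s+\ell_f\le\tau_f$, and we call $\tau_f$ a *deadline*.

Forwards from an anchor $(x,p)$, we close the arcs with $u_f<p$. For the others, we use the deadline $\int_p^{u_f}dy/A$, rounded up by at most $\delta$. This gives one tree.

Backwards from an anchor $(x',q)$, we close the arcs with $u_f<q$. For the others, the exact deadline for the switching level $U$ is
$$\tau_f(U)=\int_q^{u_f}\Big(\frac{\mathbf 1_{y<U}}{B(y)}+\frac{\mathbf 1_{y\ge U}}{C(y)}\Big)dy ,$$
which is nonincreasing and Lipschitz in $U$. Let $Q=\lceil W/\delta\rceil$. For $0\le j\le Q$, let $\tau_{f,j}$ be a rational number within $\delta^2$ of
$$\tau_f(j\delta)+(2(Q-j)+1)\delta^2,$$
computed on demand by a fixed procedure. These numbers are nonincreasing in $j$, and

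$$\tau_f(U)\le\tau_{f,j}\le\tau_f(U)+K\delta\qquad\text{for }j\delta\le U<(j+1)\delta. \tag{14}$$

Define the arc sets $E_j$ from these deadlines as in Section 3.2. They are nested, so one binary search in $j$ for each arc lists all of them. Under deadlines, waiting is useless. Hence, each reachable node is reached earliest by a path in $E_j$. As in the proof of Proposition 3.6, the tree paths in $E_j$ then meet the deadlines, and they are shortest among the walks that do so. The same holds for the forward tree.

**Algorithm.** Form all candidates $\pi_1e\pi_2$ from these trees, with $u_e\ge\max\{p,q\}$. For a candidate of length $L$, compute within $\delta$ the point of $\mathcal C(p,q,u_e)$ whose length is closest to $L$. Stretch its template linearly onto $[0,L]$.

Accept the candidate if both the length error and the violation of (2) are at most $\sqrt\delta$. Reject it if one of them exceeds $2\sqrt\delta$. In between, either answer is allowed, so the test can be done in finite precision. The weight of an accepted candidate is (13), computed within $\delta$.

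Find a cheapest walk with at most $n$ arcs from $(x_{\rm o},0)$ to $(x_{\rm d},0)$ in the auxiliary graph. Concatenate its stretched templates and repair the result. Before the repair, (2) and (3) are violated by at most $K\sqrt\delta$. Thus, the output is feasible, and its cost exceeds the weight of the walk by at most $K\sqrt\delta$. All steps take time polynomial in $N$ and $\log(1/\delta)$.

**Accuracy.** It remains to exhibit a walk with at most $n$ arcs and weight at most $J^*+K\sqrt\delta$. Take the optimal solution of Proposition 3.3, and consider a piece with template $(Y,U,z)$ and arc $e$ as in Proposition 3.9. Choose $j$ as in (14). The subpaths before and after $e$ meet the rounded deadlines. Hence, the corresponding tree paths exist and are no longer.

Replace the two subpaths by the tree paths. Restore the missing lengths with fictitious segments immediately before and after $e$. Do this in every piece, and let $\Delta$ be the total fictitious length.

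The rounded deadlines exceed the exact ones by at most $K\delta$. So, on the new road, the unchanged profile $w$ violates (2) by at most $K\delta$. After repair, it is a relaxed solution of cost at most $J^*+K\delta$. By (7), $\Delta\le K\delta$.

Therefore, each of these candidates has a length within $K\delta$ of the length of its piece. By Proposition 3.8, the parameters computed for it are within $K\delta$ of $(Y,U,z)$. Its length error and its violation of (2) are then at most $K\delta\le\sqrt\delta$, so it is accepted. Its weight is within $K\sqrt\delta$ of the cost of the piece. Summing over the fewer than $n$ pieces completes the proof. ∎
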